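# THE LOGARITHMIC CONVERGENCE THRESHOLD OF THE HOMOTOPY PERTURBATION SERIES FOR NONLINEAR ILL-POSED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy perturbation iterations for a nonlinear ill-posed equation keep two terms of a power series and then restart. We ask whether the series itself sums to the solution, both for the usual homotopy and for its simplified form with a frozen derivative. The operator is assumed suitably scaled, and bounded and holomorphic on a complex ball of radius $\rho$ about the solution. Under the tangential cone condition on the real ball (its frozen form for the simplified series), with any constant $\eta<1$, the series converges if the initial error satisfies a logarithmic source condition of order one with a small source element. No weaker source function suffices, however small $\eta$ is. Under range invariance the threshold becomes $\log\log(1/t)/\log(1/t)$, and for initial guesses near the solution the critical norm of the source element is exactly $\pi\rho$. For noisy data, the simplified series truncated by the discrepancy principle has the optimal order under small Hölder source conditions with exponent $0<\nu\le1/2$.

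**MSC.** 65J15, 65J20, 65J22, 47J06.

**Keywords.** Nonlinear ill-posed operator equations, Homotopy perturbation series, Tangential cone condition, Logarithmic source conditions, Discrepancy principle.

## 1. INTRODUCTION

Many inverse problems take the form

$$F(x)=y,\tag{1}$$

where $F$ is a nonlinear operator between real Hilbert spaces $X$ and $Y$, and the solution $x^\dagger$ is unstable under perturbations of $y$. One is given data $y^\delta$ with

$$\|y^\delta-y\|\le\delta,\tag{2}$$

so a regularization method is needed (see [5], [13]).

Hanke, Neubauer and Scherzer [8] proved convergence of the Landweber iteration under the tangential cone condition

$$\|F(x)-F(x')-F'(x)(x-x')\|\le\eta\|F(x)-F(x')\|\tag{3}$$

with $\eta<1/2$. For convergence rates they used a source condition together with range invariance,

$$F'(x)=R_x^{x'}F'(x'),\qquad \|R_x^{x'}-I\|\le C_R\|x-x'\|.\tag{4}$$

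Cao, Han and Wang [1], [2] applied He's homotopy perturbation technique [9] to (1) and arrived at the iteration

$$x_{n+1}=x_n-(2I-T_n^*T_n)T_n^*(F(x_n)-y^\delta),\qquad T_n=F'(x_n);\tag{5}$$

see [18] for a Banach space version. Dixit [3] froze the derivative at the initial guess $x_0$. With $A_0=F'(x_0)$, he studied

$$x_{n+1}=x_n-(2I-A_0^*A_0)A_0^*(F(x_n)-y^\delta)\tag{6}$$

under the frozen cone condition

$$\|F(x)-F(x')-A_0(x-x')\|\le\eta\|F(x)-F(x')\|.\tag{7}$$

Behind these iterations is the homotopy

$$(1-p)(x-x_0)+p\,\Phi(x)=0.\tag{8}$$

We call it *full* if $\Phi(x)=F'(x)^*(F(x)-y^\delta)$ and *simplified* if $\Phi(x)=A_0^*(F(x)-y^\delta)$. For analytic $F$, substituting $x(p)=x_0+\sum_{k\ge1}v_kp^k$ gives

$$v_0=0,\qquad v_{k+1}=v_k-[p^k]\,\Phi\Big(x_0+\sum_{j=1}^kv_jp^j\Big),\tag{9}$$

where $[p^k]$ denotes the Taylor coefficient. The technique prescribes setting $p=1$. The partial sums

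$$S_n^\delta=x_0+v_1+\dots+v_n\tag{10}$$

are polynomials in the data and involve derivatives of $F$ at $x_0$ only. We write $S_n$ when $\delta=0$.

For the simplified homotopy, $S_2^\delta$ is exactly one step of (6). For the full homotopy it is one step of (5), up to a term containing $F''(x_0)$. For linear $F$, the sums (10) are the Landweber iterates.

This raises the question studied here: *do the conditions (3), (4) and (7), under which the restarted iterations are analysed, make the series itself converge to the solution?*

We know of no earlier answer. General theorems on homotopy series assume convergence at $p=1$, or derive it from a ratio test [14], [17]. For ill-posed problems the point $p=1$ typically lies on the circle of convergence (Remark 6), so a ratio test cannot apply. The closest constructions are the inverse Born series [11], [15] and series reversion [7]. The first uses a fixed regularized inverse of the linearization and in general converges to an approximation of the solution. The second requires the linearization to be boundedly invertible on a subspace containing the unknown.

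The answer depends on a logarithmic amount of smoothness. For $t>0$ put

$$\ell(t)=1+\max\{0,\log(1/t)\},\qquad \varphi_0=\frac1\ell,\qquad\varphi_1=\frac{1+\log\ell}{\ell},$$

and let $\varphi_i(0)=0$. With $T=F'(x^\dagger)$, consider source conditions (cf. [10])

$$x_0-x^\dagger=\varphi(T^*T)w.\tag{11}$$

Suppose that $\|T\|\le1$ and that $F$ is bounded and holomorphic on the complex ball of radius $\rho$ about $x^\dagger$. For exact data we prove the following.

* Under (3) for the full series, or (7) for the simplified series, with any $\eta<1$, the series converges to $x^\dagger$ if $\varphi=\varphi_0$ and $\|w\|$ is small (Theorem 5). For every $\eta>0$ there is an operator for which each weaker source function gives divergence on an open dense set of $w$ (Theorem 11).
* Under (4), both series converge if $\varphi=\varphi_1$, $\|w\|\le W<\pi\rho$, and $x_0$ is close enough to $x^\dagger$ (Theorem 9). This is false for every $W>\pi\rho$ (Theorem 11).
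* If the cone condition also holds at complex points, it suffices that $x_0-x^\dagger$ be small and orthogonal to $N(T)$ (Theorem 5). For the full series this covers the one-dimensional diffusion problem of [3] (Section 5).

Section 3 treats noisy data.

The main step, Lemma 1, carries the cone condition from real to complex points by the two-constants theorem. We then continue the solution of (8) beyond the unit circle and recover the partial sums from a contour integral. That last device comes from singularity analysis [6]; contour integrals for linear filter functions were used in regularization theory in [12].

## 2. CONVERGENCE ANALYSIS OF THE SERIES

We extend $X$ and $Y$ to their complexifications. For a complex-linear operator $L$, let $L^{\mathsf T}$ be its transpose with respect to the bilinear extensions of the inner products. It equals $L^*$ for real $L$. Thus $F'(x)^{\mathsf T}$ is the holomorphic extension of $F'(x)^*$.

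Real conditions such as (3), (4) and (7) are understood on the real ball $B_\rho(x^\dagger)$, which contains $x_0$. We write

$$e_0=x_0-x^\dagger,\qquad Q(h)=F(x^\dagger+h)-y-Th.$$

We set $D=T$ for the full series and $D=A_0$ for the simplified series.

**ASSUMPTION 1.**

(i) $F(x^\dagger)=y$, and $F$ extends holomorphically to the complex ball $\|x-x^\dagger\|<\rho$, where $\|F(x)-y\|\le M$.

(ii) $\|T\|\le1$.

(iii) For some $K<\infty$, we have $\|Q(h)\|\le K\|Th\|$ for all real $h$ with $\|h\|<\rho$.

(iv) For some $\eta_0<1$, we have $\|(D-T)h\|\le\eta_0\|Th\|$ for all $h$.

For the full series, (iv) holds with $\eta_0=0$, and (3) with $\eta<1$ gives (iii) with $K=\eta/(1-\eta)$. For the simplified series, differentiating (7) at $x^\dagger$ gives (iv) with $\eta_0=\eta$. The triangle inequality then gives (iii) with $K=2\eta/(1-\eta)$.

For $t>0$ we use the mutually dual norms

$$|h|_t=\big(\|h\|^2+t^{-1}\|Th\|^2\big)^{1/2},\qquad |f|_t^*=\|(I+t^{-1}T^*T)^{-1/2}f\|,$$

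and we put

$$\psi(t)=|e_0|_t^*,\qquad E(t)=\psi(t)+\delta/\sqrt t,\qquad t_n=\frac1{n+1}.$$

By the spectral theorem, $\psi$ is nondecreasing with limit $\|e_0\|$ at infinity, and $\psi(t)/\sqrt t$ is nonincreasing. Moreover $\psi(0+)=0$ exactly when $e_0\perp N(T)$.

The functions $\varphi_0,\varphi_1$ are nondecreasing. Since $\ell(t)\le(1+\log s)\ell(st)$ for $s\ge1$, they satisfy $\varphi_i(st)\le2\sqrt s\,\varphi_i(t)$. Hence (11) with $\varphi=\varphi_i$ implies

$$\psi(t)\le2\|w\|\varphi_i(t).\tag{12}$$

**LEMMA 1.** *Let Assumption 1 (i), (ii) hold and let $\theta\in\{0,1\}$. Suppose that $\|Q(h)\|\le K\|h\|^\theta\|Th\|$ for real $h$ with $\|h\|<\rho$. Then there is $K_1=K_1(K,M,\rho)$ such that, for all $t>0$ and all complex $h$ with $\|h\|<\rho/2$,*

$$\|Q(h)\|\le K_1\|h\|^\theta\sqrt t\,|h|_t\exp\Big(\frac{2\,\ell(t)\,\|\operatorname{Im}h\|}{\pi(\rho-\|h\|)}\Big).\tag{13}$$

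*Proof.* Write $h=a+ib$ with $a,b$ real; we may assume $b\ne0$. Put $R=(\rho-\|a\|)/\|b\|>1$ and consider

$$f(z)=\frac{Q(a+zb)}{(z+i)^{1+\theta}},\qquad |z|<R,\quad\operatorname{Im}z\ge0.$$

Since $1+|z|^2\le|z+i|^2$, the Cauchy–Schwarz inequality gives

$$\|a+zb\|\le|z+i|\,\|h\|,\qquad\|T(a+zb)\|\le|z+i|\sqrt t\,|h|_t.$$

The map $Q$ is bounded by $M+\rho$ and vanishes to second order at $0$. By the Schwarz lemma, $\|Q(k)\|\le(M+\rho)(\|k\|/\rho)^{1+\theta}$ on the complex ball.

Set $K_0=\max\{K,(M+\rho)\rho^{-1-\theta}\}$ and $m=K_0\|h\|^\theta\sqrt t\,|h|_t$. Then $\|f\|\le m$ on the diameter $(-R,R)$. As $t^{-1/2}\le \mathrm e^{\ell(t)/2}$, we also have $\|f\|\le m\,\mathrm e^{\ell(t)/2}$ on the whole half-disc.

The two-constants theorem [16], applied to the subharmonic function $\log\|f\|$, gives $\|f(i)\|\le m\,\mathrm e^{\mu\ell(t)/2}$. Here $\mu$ is the harmonic measure of the semicircle at the point $i$, namely

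$$\mu=\frac4\pi\arctan\frac1R\le\frac{4\|b\|}{\pi(\rho-\|h\|)}.$$

Since $Q(h)=(2i)^{1+\theta}f(i)$, we obtain (13) with $K_1=4K_0$. □

From now on let $\omega=\varphi_0$. **If Assumption 1 (iii) holds for all complex $h$ with $\|h\|<\rho$, we may take $\omega\equiv1$ instead.**

**COROLLARY 2.** *Under Assumption 1 (i)–(iii) there is $c_0=c_0(K,M,\rho)\in(0,\rho/2]$ such that, for all $t>0$ and complex $h$,*

$$\|Q(h)\|\le\frac{\sqrt t\,|h|_t^2}{c_0\,\omega(t)}\qquad\text{if }\ |h|_t<c_0\,\omega(t).\tag{14}$$

*Proof.* Let $r=\rho\,\omega(t)/2$. On the ball $|h|_t<r$ we have $\|Q(h)\|\le2K_1\sqrt t\,r$. For $\omega=\varphi_0$ this follows from (13), because the exponential is at most $\mathrm e^{2/\pi}<2$. For $\omega\equiv1$ it follows from the complex form of (iii). The Schwarz lemma improves the bound to $2K_1\sqrt t\,|h|_t^2/r$. Take $c_0=\rho/\max\{2,4K_1\}$. □

Substitute $p=1/(1+\alpha)$ and $x=x^\dagger+h$ in (8), and put $\xi=y^\delta-y$. The equation becomes

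$$(D^*T+\alpha)h=\alpha e_0+D^*\xi-\mathcal N(h),\tag{15}$$

where

$$\mathcal N(h)=D^*Q(h)+Q'(h)^{\mathsf T}\big(Th+Q(h)-\xi\big).$$

The second term of $\mathcal N$ is absent for the simplified series.

Fix $q\in(\eta_0,1)$ and $0<\gamma\le(q-\eta_0)/4$. Let $\Sigma$ be the convex hull of $0$ and the disc $|\alpha+1|\le q$, that is,

$$\Sigma=\{-s\zeta:\ 0\le s\le1,\ |\zeta-1|\le q\}.$$

**LEMMA 3.** *Let Assumption 1 (ii), (iv) hold. Let $\alpha\notin\operatorname{int}\Sigma$ and $t=|\alpha|>0$. Then $R_\alpha=(D^*T+\alpha)^{-1}$ exists, and with $u(\alpha)=R_\alpha(\alpha e_0+D^*\xi)$ we have*

$$|R_\alpha f|_t\le\frac{|f|_t^*}{\gamma t},\qquad |u(\alpha)|_t\le\frac2\gamma E(t).$$

*Proof.* Let $\|h\|=1$ and $s=\|Th\|^2\le1$. By (iv), $\langle D^*Th,h\rangle=s\zeta$ with $|\zeta-1|\le\eta_0$. The disc with centre $-s\zeta$ and radius $(q-\eta_0)s$ lies in $\Sigma$, so $|\alpha+s\zeta|\ge(q-\eta_0)s$. Therefore

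$$t|h|_t^2=t+s\le|\alpha+s\zeta|+3s\le\gamma^{-1}|\langle(D^*T+\alpha)h,h\rangle|.$$

The Lax–Milgram lemma gives the first bound. Since $\|Dh\|\le2\sqrt t\,|h|_t$, we have

$$|D^*z|_t^*\le2\sqrt t\,\|z\|,\tag{16}$$

and the second bound follows. □

**PROPOSITION 4.** *Let Assumption 1 (i), (ii), (iv) hold, and fix $n\ge0$ and $L\ge1$. Let $r$ be a bounded positive function on $[t_n,\infty)$ such that*

$$E(t)\le Lr(t),\qquad r(t)\le2\sqrt{t/t_n}\;r(t_n).$$

*Suppose that for every $\alpha\notin\operatorname{int}\Sigma$ with $t=|\alpha|\ge t_n$,*

$$|h-u(\alpha)|_t<2r(t)\quad\Longrightarrow\quad\|h\|<\frac\rho2\ \text{ and }\ \|Q(h)\|\le\frac{\gamma^2}{28L}\sqrt t\,r(t).\tag{17}$$

*Then $|S_n^\delta-x^\dagger|_{t_n}\le C_q\,\gamma^{-1}L\,r(t_n)$, where $C_q$ depends only on $q$.*

*Proof.* We first solve (15). Fix $\alpha$ as above, and write $r=r(t)$ and $\varepsilon=\gamma^2/(28L)$.

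On the ball $|h-u(\alpha)|_t<r$, Cauchy's estimate and (17) give $\|Q'(h)k\|\le\varepsilon\sqrt t\,|k|_t$. Lemma 3 gives $|h|_t\le(2L/\gamma+1)r$ there. Using (16) and $\delta\le L\sqrt t\,r$, we get

$$|\mathcal N(h)|_t^*\le\varepsilon tr\Big(2+\frac{2L}\gamma+1+\varepsilon+L\Big)\le\frac{7L}\gamma\,\varepsilon tr=\frac{\gamma tr}4 .$$

Hence $h\mapsto u(\alpha)-R_\alpha\mathcal N(h)$ maps this ball into the concentric closed ball of radius $r/4$. By Cauchy's estimate it is a contraction with constant $1/2$ on the closed ball of radius $r/2$. Its iterates starting from $u(\alpha)$ converge, uniformly in $\alpha$, to a solution $e(\alpha)$ of (15), and

$$|e(\alpha)|_t\le\frac{3L}\gamma r(t),\qquad\|F(x^\dagger+e(\alpha))-y^\delta\|\le\frac{5L}\gamma\sqrt t\,r(t).\tag{18}$$

Let $\Gamma_n$ be the positively oriented boundary of $\Sigma\cup\{|\alpha|\le t_n\}$. Each iterate, and therefore $e$, is holomorphic outside $\Gamma_n$ and continuous up to $\Gamma_n$.

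Since $\Phi$ is bounded on the complex ball of radius $\rho/2$, we have $e(\alpha)-e_0=-\Phi(x^\dagger+e(\alpha))/\alpha\to0$ as $\alpha\to\infty$. Thus $x^\dagger+e$ is holomorphic in $p$ near $p=0$, equals $x_0$ there, and solves (8). By (9),

$$e(\alpha)=e_0+\sum_{k\ge1}v_k(1+\alpha)^{-k}\qquad\text{for large }|\alpha|.$$

On a large circle, $\frac1{2\pi i}\oint(1+\alpha)^{n-k}\alpha^{-1}d\alpha$ equals $1$ for $k\le n$ and $0$ for $k>n$. Deforming the circle to $\Gamma_n$ gives

$$S_n^\delta-x^\dagger=\frac1{2\pi i}\oint_{\Gamma_n}(1+\alpha)^n\,e(\alpha)\,\frac{d\alpha}\alpha .\tag{19}$$

The contour has three kinds of pieces. On the circle $|\alpha|=t_n$ we have $|1+\alpha|^n\le\mathrm e$. On the two segments of $\partial\Sigma$ we have $|1+\alpha|\le1-(1-q)|\alpha|/2$. On the remaining arc, $|1+\alpha|=q$. Consequently

$$\sup_{n\ge0}\ \frac1{t_n}\oint_{\Gamma_n}|1+\alpha|^n\,|d\alpha|<\infty.\tag{20}$$

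Finally, $|h|_{t_n}\le\sqrt{t/t_n}\,|h|_t$ for $t\ge t_n$. So (18) gives $|e(\alpha)|_{t_n}\le6L\gamma^{-1}r(t_n)|\alpha|/t_n$ on $\Gamma_n$. Inserting this in (19) and using (20) proves the claim. □

**THEOREM 5.** *Let Assumption 1 hold. There are $\varepsilon_0=\varepsilon_0(K,M,\rho,\eta_0)\in(0,c_0]$ and $C_0=C_0(\eta_0)\ge2$ with the following property. If $E(t)\le\varepsilon_0\,\omega(t)$ for all $t\ge t_n$, then $S_n^\delta\in B_{\rho/2}(x^\dagger)$ and*

$$\|S_n^\delta-x^\dagger\|\le C_0E(t_n),\qquad\|F(S_n^\delta)-y\|\le C_0\sqrt{t_n}\,E(t_n).\tag{21}$$

*In particular, for exact data the series converges to $x^\dagger$ in each of the following cases:*

(a) *$e_0=\varphi_0(T^*T)w$ with $\|w\|\le\varepsilon_0/2$. In this case $\|S_n-x^\dagger\|\le2C_0\|w\|/(1+\log(n+1))$.*

(b) *Assumption 1 (iii) holds for complex $h$, $e_0\perp N(T)$, and $\|e_0\|\le\varepsilon_0$.*

*Proof.* The case $E\equiv0$ is trivial. Otherwise apply Proposition 4 with $q=(1+\eta_0)/2$, $\gamma=(q-\eta_0)/4$, $L=1$ and $r=E$. The growth condition on $r$ holds because $E(t)/\sqrt t$ is nonincreasing.

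Every $h$ in (17) satisfies $|h|_t\le4E(t)/\gamma$. By (14), condition (17) therefore holds if $\varepsilon_0\le\gamma^4c_0/448$. We obtain

$$|S_n^\delta-x^\dagger|_{t_n}\le C_q\gamma^{-1}E(t_n).$$

After decreasing $\varepsilon_0$, the right-hand side is less than $c_0\omega(t_n)$. Then (14) gives $\|F(S_n^\delta)-y\|\le2\sqrt{t_n}\,|S_n^\delta-x^\dagger|_{t_n}$, which proves (21).

Part (a) follows from (12). Part (b) follows from $\psi\le\|e_0\|$ and $\psi(0+)=0$. □

**REMARK 6.** Suppose that in case (a) or (b) the radius of convergence exceeds one. Differentiating (8) at $p=1$ then gives $e_0=-D^*Tx'(1)$. So the radius is exactly one whenever $e_0\notin R(D^*T)$, and the terms $v_k$ do not decay geometrically.

## 3. CONVERGENCE RATES

For $\delta>0$ we truncate the series by the discrepancy principle. That is, $n_\delta$ is the first $n\ge0$ with

$$\|F(S_n^\delta)-y^\delta\|\le\tau\delta.\tag{22}$$

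Let $m$ be the first $n\ge0$ with $\sqrt{t_n}\,\psi(t_n)\le\delta$.

**THEOREM 7.** *Let Assumption 1 hold. Let $e_0\perp N(T)$, $\psi\le\varepsilon_0\omega/3$ on $(0,\infty)$, and $\tau\ge2C_0+1$. Then $n_\delta\le m$, and the following statements hold.*

(a) *If $x^\dagger$ is the only solution of (1) in $B_\rho(x^\dagger)$, then $S_{n_\delta}^\delta\to x^\dagger$ as $\delta\to0$, for either series.*

(b) *For the simplified series under (7), with $\eta_0=\eta<1$, there is $C=C(\eta,\tau)$ such that*

$$\|S_{n_\delta}^\delta-x^\dagger\|\le C\inf_{t>0}\Big(\psi(t)+\frac\delta{\sqrt t}\Big).\tag{23}$$

*Proof.* Suppose first that $m=0$. Then $|e_0|_1\le2\psi(1)<c_0$, so (14) gives $\|F(x_0)-y\|\le2|e_0|_1\le4\delta$. Hence $n_\delta=0$. Moreover $\|e_0\|\le2\psi(1)\le2E(t)$ for all $t>0$, which gives (23).

Now let $m\ge1$. Since $t_{m-1}\le2t_m$,

$$\delta<\sqrt{t_{m-1}}\,\psi(t_{m-1})\le2\sqrt{t_m}\,\psi(t_m).$$

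Thus $E(t)\le3\psi(t)$ for $t\ge t_m$, and Theorem 5 applies to every $n\le m$. At $n=m$ it gives $\|F(S_m^\delta)-y^\delta\|\le(2C_0+1)\delta$. Therefore $n_\delta\le m$.

(a) The case $e_0=0$ is trivial, and otherwise $m\ge1$ for small $\delta$. Every sequence $\delta\to0$ has a subsequence along which $n_\delta$ either tends to infinity or is a constant $n$. In the first case the error is at most $3C_0\psi(t_{n_\delta})\to0$. In the second case $S_n^\delta\to S_n$, because $S_n^\delta$ is a polynomial in the data. Then (22) gives $F(S_n)=y$, so $S_n=x^\dagger$.

(b) Put $n=n_\delta$ and $h=S_n^\delta-x^\dagger$. For the simplified homotopy,

$$e(\alpha)-e_0=-\alpha^{-1}A_0^*\big(F(x^\dagger+e(\alpha))-y^\delta\big).$$

By (18)–(20) and the monotonicity of $E(t)/\sqrt t$, we get $h=e_0+A_0^*z$ with

$$\|z\|\le CE(t_n)/\sqrt{t_n}\le CE(t_m)/\sqrt{t_m}.$$

So (16) yields $|h|_{t_m}^*\le CE(t_m)$. On the other hand, (7) and (22) give

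$$(1-\eta)\|Th\|\le\|A_0h\|\le(1+\eta)(1+\tau)\delta.$$

Consequently

$$\|h\|^2\le|h|_{t_m}\,|h|_{t_m}^*\le C\big(\|h\|+E(t_m)\big)E(t_m),$$

and $\|h\|\le CE(t_m)$.

It remains to compare $E(t_m)$ with the infimum. For $t\ge t_m$ we have $E(t)\ge\psi(t_m)\ge E(t_m)/3$. For $t\le t_m$ we have $E(t)\ge\delta/\sqrt{t_m}\ge E(t_m)/2$. This proves (23). □

**COROLLARY 8.** *Let Assumption 1 hold, and let $e_0=(T^*T)^\nu w$ or $e_0=(D^*D)^\nu w$, with $0<\nu\le1/2$ and $\|w\|$ sufficiently small. Then $\|S_n-x^\dagger\|\le C\|w\|(n+1)^{-\nu}$. For $\tau\ge2C_0+1$ we have $n_\delta\le(2\|w\|/\delta)^{2/(2\nu+1)}$. The estimate*

$$\|S_n^\delta-x^\dagger\|\le C\|w\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}$$

*holds in two cases:*

* *for the simplified series under (7), with $n=n_\delta$;*
* *for either series, with $n+1=\lfloor(\|w\|/\delta)^{2/(2\nu+1)}\rfloor$, provided $0<\delta\le\|w\|$.*

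*Proof.* The spectral theorem and the inequality $\|Dh\|\le2\|Th\|$ give $\psi(t)\le2\|w\|\min\{t,1\}^\nu$. This is at most $\varepsilon_0\varphi_0(t)/3$ when $\|w\|$ is small. Theorems 5 and 7 now give all claims except the last. For the last one, the choice of $n$ gives $E(t)\le3\|w\|\min\{t,1\}^\nu$ for $t\ge t_n$, so (21) applies. □

Range invariance is not used for these rates. We do not claim the optimal order for the full series stopped by (22).

## 4. SHARPNESS OF THE SOURCE CONDITIONS

We first show that range invariance lowers the required smoothness by an iterated logarithm.

**THEOREM 9.** *Let Assumption 1 (i), (ii) and condition (4) hold, and let $0<W<\pi\rho$. There are $d,C>0$, depending only on $W,M,\rho,C_R$, with the following property. If*

$$e_0=\varphi_1(T^*T)w,\qquad\|w\|\le W,\qquad\|e_0\|\le d,$$

*then for exact data both series satisfy $\|S_n-x^\dagger\|\le C\varphi_1(t_n)$ for all $n$.*

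*Proof.* By (4), the hypothesis of Lemma 1 holds with $\theta=1$ and $K=C_R/2$. Also, Assumption 1 (iv) holds with $\eta_0=C_Rd$.

Fix $W<W_1<W_2<W_3<\pi\rho$. Choose $q<1$ so that $\beta=\sqrt{1-q^2}$ satisfies $W/(1-\beta)<W_1$. Put

$$\gamma=q/8,\qquad\kappa=(W_3-W_2)/4,\qquad L=\max\{1,2W/\kappa\}.$$

We shall choose a small number $t_*\in(0,\beta)$ first and $d$ afterwards, with $C_Rd\le q/2$. Let $\alpha\notin\operatorname{int}\Sigma$, $t=|\alpha|>0$ and $\bar t=\min\{t,t_*\}$. We claim that

$$\psi(t)\le2W\varphi_1(\bar t),\qquad\|\operatorname{Im}u(\alpha)\|\le\tfrac12W_2\,\varphi_1(\bar t).\tag{24}$$

For $t\ge t_*$, both bounds follow from $\psi\le d$ and Lemma 3 once $d$ is small.

Let $t<t_*$. The first bound is then (12). Near $0$ the set $\Sigma$ is a sector of half-angle $\arcsin q$, so $\operatorname{Re}\alpha\ge-\beta t$. For $\lambda\ge0$ it follows that

$$\Big|\operatorname{Im}\frac\alpha{\lambda+\alpha}\Big|\le\frac{\lambda t}{(1-\beta)(\lambda^2+t^2)}.$$

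Hence $\tilde u=\alpha(T^*T+\alpha)^{-1}e_0$ satisfies

$$\|\operatorname{Im}\tilde u\|\le\frac W{1-\beta}\,\sup_{s>0}\frac{s\,\varphi_1(st)}{1+s^2}\le\frac W{2(1-\beta)}\,\varphi_1(16t).$$

In the last step we used monotonicity for $s\le16$, and $\varphi_1(st)\le2\sqrt s\,\varphi_1(t)$ for $s>16$. Since $\varphi_1(16t)/\varphi_1(t)\to1$ as $t\to0$, the bound is at most $\frac12W_1\varphi_1(t)$ if $t_*$ is small.

Next, $u(\alpha)-\tilde u=R_\alpha(T-D)^*T\tilde u$. Lemma 3 and (12) give

$$|u(\alpha)-\tilde u|_t\le4W\eta_0\gamma^{-2}\varphi_1(t).$$

For small $d$ this proves (24).

Now put $r(t)=\kappa\varphi_1(\bar t)$, and let $|h-u(\alpha)|_t<2r(t)$. By (24) and Lemma 3,

$$\|\operatorname{Im}h\|\le\tfrac12W_3\,\varphi_1(\bar t),\qquad|h|_t\le C\varphi_1(\bar t),$$

where $C$ does not depend on $t_*$ or $d$. Fix $b$ with $W_3/(\pi\rho)<b<1$. For small $t_*$ we have $\|h\|<\rho/2$ and $W_3\le b\pi(\rho-\|h\|)$.

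Since $\ell(t)\le\ell(\bar t)$ and $\ell\varphi_1=1+\log\ell$, Lemma 1 yields

$$\|Q(h)\|\le C\,\varphi_1(\bar t)\,\ell(\bar t)^{\,b}\,\sqrt t\,r(t).$$

As $b<1$, the factor $\varphi_1(\bar t)\ell(\bar t)^b$ tends to zero with $\bar t$. So (17) holds if $t_*$ is small enough, and Proposition 4 applies for every $n$. □

The counterexamples rest on the following property of univalent functions.

**LEMMA 10.** *Let $H_j$ be entire functions, real on $\mathbb R$, with $s/2\le H_j(s)\le2s$ on $[0,1]$. Let $s_j$ be holomorphic in $\operatorname{Re}\zeta>0$ and real on $(0,\infty)$. Suppose that $s_j(\zeta)\to1$ as $\zeta\to+\infty$ and that*

$$\zeta\,(1-s_j(\zeta))=H_j(s_j(\zeta)).\tag{25}$$

*Then $\liminf_j|H_j(z)|<\infty$ for some nonreal $z$. If in addition $H_j(s)/s\to1$ uniformly on $(0,1]$, this holds for every $z$ with $|z-\frac12|<\frac12$.*

*Proof.* By (25), $s_j$ omits the values $0$ and $1$, and it is injective. For large real $\zeta$, (25) shows that $s_j(\zeta)\in(0,1)$. By continuity this holds for all $\zeta>0$. Using (25) again,

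$$\frac\zeta{\zeta+2}\le s_j(\zeta)\le\frac\zeta{\zeta+1/2}\qquad(\zeta>0).$$

By Koebe's growth theorem [4], univalent functions that are uniformly bounded at two points form a locally bounded family. So a subsequence of $(s_j)$ converges locally uniformly to a function $s_\infty$. The displayed bounds show that $s_\infty$ is not constant.

Let $z=s_\infty(\zeta_0)$. By Hurwitz's theorem there are $\zeta_j\to\zeta_0$, along the subsequence, with $s_j(\zeta_j)=z$. Then $H_j(z)=\zeta_j(1-z)$ is bounded along it. The image of $s_\infty$ is open, so it contains nonreal points.

Under the additional hypothesis, $s_\infty(\zeta)=\zeta/(1+\zeta)$. The image of this map is the disc $|z-\frac12|<\frac12$. □

Below, "diverges" means that the power series has radius of convergence less than one, so that $(S_n)$ is unbounded. Source functions $\varphi$ are nonnegative and nondecreasing on $[0,1]$. We consider only those $w$ for which $x_0\in B_\rho(x^\dagger)$.

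**THEOREM 11.** *Let $\rho>0$ and $0<\eta<1$. In each of the following cases there is an operator $F$ on $\ell^2$ that satisfies Assumption 1 (i), (ii), has $T$ compact and injective, and satisfies (3) and (7) with constant $\eta$ for every $x_0\in B_\rho(x^\dagger)$. The data are exact.*

(a) *$F$ can be chosen so that, for every $\varphi$ with $\limsup_{t\to0}\varphi(t)/\varphi_0(t)=\infty$, both series diverge for an open dense set of $w$ in (11).*

(b) *Given $W>\pi\rho$, $F$ can be chosen to satisfy (4) as well, so that both series diverge for a sequence of initial guesses $x_0\to x^\dagger$ obeying (11) with $\varphi=\varphi_1$ and $\|w\|=W$. Moreover, for every $\varphi$ with $\limsup_{t\to0}\varphi(t)/\varphi_1(t)=\infty$, both series diverge for an open dense set of $w$.*

*Proof.* Replacing $F$ by $\rho F(\cdot/\rho)$ reduces the proof to $\rho=1$. Index the coordinates by $k\ge3$ and put $\lambda_k=\mathrm e^{1-k}$, so that $\ell(\lambda_k)=k$. Let $x^\dagger=0$, $y=0$, and

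$$F(x)_k=\sqrt{\lambda_k}\,g_k(x_k),\qquad g_k(z)=z+a_k\big(1-\cos(k\chi(z))\big).\tag{26}$$

Here $0<a_k\le1/k$, and $\chi$ is a real polynomial with $\chi(0)=0$ and $|\operatorname{Im}\chi|\le1/2$ on the unit disc.

On that disc $\sqrt{\lambda_k}\,|\cos(k\chi)|\le\sqrt{\mathrm e}$. Since $(a_k)\in\ell^2$, the map $F$ is bounded and holomorphic on the complex unit ball. Also $T=\operatorname{diag}(\sqrt{\lambda_k})$.

In both cases we shall arrange that $|g_k'-1|\le\eta/4$ on $[-1,1]$. For $x,x',\bar x\in[-1,1]$ we then have

$$|g_k(x)-g_k(x')-g_k'(\bar x)(x-x')|\le\tfrac\eta2|x-x'|\le\eta\,|g_k(x)-g_k(x')|.$$

This gives (3) and (7).

The recursion (9) acts on each coordinate separately. Suppose that the $k$th coordinate of $x_0$ is $b\in(0,1)$, and that the $k$th coordinate series $x_k(p)$ has radius of convergence at least one. Since $g_k$ is entire, $x_k(p)$ solves the scalar form of (8) in the whole unit disc. Therefore

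$$s(\zeta)=b^{-1}x_k\big(1/(1+\lambda_k\zeta)\big),\qquad\operatorname{Re}\zeta>0,$$

solves (25) with

$$H(s)=\frac{g_k'(bs)\,g_k(bs)}b\quad\text{(full)},\qquad H(s)=\frac{g_k'(b)\,g_k(bs)}b\quad\text{(simplified)}.\tag{27}$$

The pair $(H,s)$ satisfies the hypotheses of Lemma 10.

(a) Take $\chi(z)=z/2$ and $a_k=\eta/(2k)$. With $B=kb$,

$$\frac{g_k(bs)}b=s+\frac\eta{2B}\Big(1-\cos\frac{Bs}2\Big),\qquad g_k'(bs)=1+\frac\eta4\sin\frac{Bs}2.$$

Thus $H$ depends only on $B$, and $|H(z)|\to\infty$ as $B\to\infty$ for every nonreal $z$. By Lemma 10 there is $B_0$ such that both series diverge whenever $kx_{0,k}>B_0$ for some $k$.

The hypothesis on $\varphi$ and its monotonicity give $\limsup_k k\varphi(\lambda_k)=\infty$. The set

$$\{w:\ k\varphi(\lambda_k)w_k>B_0\text{ for some }k\}$$

is open. It is also dense: replace one coordinate $w_k$ by $2B_0/(k\varphi(\lambda_k))$, where $k$ and $k\varphi(\lambda_k)$ are large.

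(b) Choose $c\in(\pi/W,1)$. On the closed unit disc, the imaginary part of $\frac2\pi\operatorname{artanh}(cz)$ has modulus less than $1/2$. Let $\chi$ be a Taylor polynomial of this function, of degree high enough to keep that property. Then

$$W\chi'(0)=2cW/\pi>2.$$

Take $a_k=a/k^2$ with $a>0$ small. On $[-1,1]$ we have $|g_k'-1|\le\min\{\eta/4,C/k\}$, and the $g_k''$ are uniformly bounded. Hence (4) holds with $R_x^{x'}=\operatorname{diag}\big(g_k'(x_k)/g_k'(x_k')\big)$.

Let $k\to\infty$ along any sequence, with

$$W\varphi_1(\lambda_k)\le b\le2W\varphi_1(\lambda_k).\tag{28}$$

Then $H(s)/s\to1$ uniformly on $(0,1]$. Fix $z=\frac12+i\sigma$ with $0<\sigma<\frac12$ and $\mu:=W\chi'(0)\sigma>1$. Since $b=O(k^{-1}\log k)$, we have $kb^2\to0$, and

$$\operatorname{Im}\big(k\chi(bz)\big)=kb\,\chi'(0)\sigma+o(1)\ge\mu\log k+o(1).$$

So $|\cos(k\chi(bz))|$ and $|\sin(k\chi(bz))|$ are both at least a positive multiple of $k^\mu$. It follows that $|g_k(bz)|/b\to\infty$ and $|g_k'(bz)|\to\infty$. Thus $|H(z)|\to\infty$ for both functions in (27).

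By the second part of Lemma 10, both series must diverge whenever $b=x_{0,k}$ satisfies (28) for some sufficiently large $k$. Taking $w$ to be $W$ times the $k$th unit vector proves the first claim. The second follows as in (a), using the interior of the interval (28). □

**REMARK 12.** For the operators (26), the iteration (6) with exact data converges to $x^\dagger$ from every $x_0$ in the ball. Indeed, each step multiplies the $k$th coordinate by a factor in $[0,1-c\lambda_k]$, with $c>0$ fixed. Yet Theorem 11 (a) with $\varphi\equiv1$ shows that the series from which (6) is taken can diverge for an open dense set of initial guesses.

## 5. EXAMPLE

We consider the diffusion problem of [3] and [8] in one dimension. The task is to recover $c$ from the solution $u=F(c)$ of

$$\mathcal L_cu:=-(cu')'=f\ \text{ in }(0,1),\qquad u(0)=u(1)=0.$$

Let $X=H^1(0,1)$ and $Y=L^2(0,1)$. Let $c^\dagger\in X$ be positive on $[0,1]$, and let $f\in L^2$ be nonzero almost everywhere. We rescale the norm of $Y$ so that $\|T\|\le1$, and write $u^\dagger=F(c^\dagger)$.

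The map $c\mapsto\mathcal L_c$ is bounded and linear from complex $H^1$ into the operators from $H^2\cap H_0^1$ to $L^2$. Choose $\rho$ so that $\|\mathcal L_h\mathcal L_{c^\dagger}^{-1}\|\le1/2$ for complex $h$ with $\|h\|<\rho$. For $c=c^\dagger+h$, the Neumann series shows that $F$ is bounded and holomorphic on this ball, and that $\|\mathcal L_{c^\dagger}\mathcal L_c^{-1}\|\le2$.

As in the real case [8],

$$Th=-\mathcal L_{c^\dagger}^{-1}\mathcal L_hu^\dagger,\qquad F(c)-F(c^\dagger)=\mathcal L_c^{-1}\mathcal L_{c^\dagger}Th=(\mathcal L_{c^\dagger}\mathcal L_c^{-1})^{\mathsf T}Th.$$

Hence Assumption 1 (iii) holds for complex $h$, with $K=3$.

If $Th=0$ or $F(c)=F(c^\dagger)$, then $h\,(u^\dagger)'$ is constant. By Rolle's theorem $(u^\dagger)'$ has a zero, so this constant is $0$. Since $f\ne0$ almost everywhere, also $(u^\dagger)'\ne0$ almost everywhere. Thus $h=0$.

Theorems 5 (b) and 7 (a) now apply. **For every initial guess in an $H^1$-neighbourhood of $c^\dagger$, the full series converges to $c^\dagger$, and its truncation by (22) with $\tau\ge2C_0+1$ is a regularization method.** No source condition is needed, and $(u^\dagger)'$ need not stay away from zero.

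The terms can be computed from one fixed differential operator. Expand $u=F(c(p))$ and the adjoint state $z=\mathcal L_{c(p)}^{-1}(u-y^\delta)$ in powers of $p$. Then for $k\ge1$,

$$\mathcal L_{c_0}u_k=-\sum_{j=1}^k\mathcal L_{v_j}u_{k-j},\qquad\mathcal L_{c_0}z_k=u_k-\sum_{j=1}^k\mathcal L_{v_j}z_{k-j}.$$

The increment $v_{k+1}-v_k$ is the image of $\sum_{j=0}^ku_j'z_{k-j}'$ under the adjoint of the embedding $X\to Y$. Each new term thus costs two solves with $\mathcal L_{c_0}$, one application of this adjoint, and $O(k)$ products. We report no numerical experiments and make no claim about efficiency relative to (5) or (6).

## 6. CONCLUSION

For bounded holomorphic operators, the tangential cone condition alone does not make the homotopy perturbation series converge, even from arbitrarily close initial guesses. The missing hypothesis is a logarithmic source condition of order one with a small source element, and no weaker source function works for all such operators. Under range invariance the sharp source function is $\log\log(1/t)/\log(1/t)$. The critical norm of the source element is then $\pi\rho$; the endpoint $W=\pi\rho$ is not decided here. Under the frozen cone condition and a small Hölder source condition with $\nu\le1/2$, the simplified series with the discrepancy principle is an order-optimal regularization method.
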